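# Scalable Residual Bootstrap in Arbitrary Dimension via Sparse Corrections to a Normal Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ observations and $p$ predictors, a residual bootstrap replicate costs order $np$ operations. Subsampling lowers this cost by changing the bootstrap distribution. We show that, under moment and smoothness conditions on the residuals, the distribution can be kept to any accuracy $\delta$, for every design and dimension. A replicate is obtained by correcting one normal draw along a random set of rows. The expected number of rows is at most $\operatorname{polylog}(n/\delta)\sum_i h_i^{3/2}$, where the $h_i$ are the leverages. The output is within total variation distance $\delta$ of a true replicate of the coefficients and error variance, perturbed on the standardized scale by normal noise of standard deviation at most $\delta$. After preprocessing, each replicate takes $p^2\operatorname{polylog}(n/\delta)$ expected operations. The number of rows is optimal, up to the logarithmic factor, for one-way layouts with large groups and skewed residuals. We verify the conditions for linear models whose errors have six moments and a density bounded below on an interval, and extend the results to the one-step residual bootstrap for generalized linear models.

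## 1 Introduction

In a massive regression problem, assessing an estimator can cost far more than computing it. The residual bootstrap (RB) of Freedman (1981) estimates the distribution of a root function $T_n(\hat\beta,\beta)$ by resampling residuals. It is automatic, and under classical conditions it is more accurate than the normal approximation for studentized roots (Hall, 1992). However, every replicate reads the whole $n\times p$ design matrix.

Ganguly, Sengupta and Ghosh (2023) proposed the subsampled residual bootstrap (SRB), which draws $b$ residuals and repeats them $n/b$ times. A replicate then costs $O(bp)$, and they recommend $b\gg\sqrt n$. The saving changes the distribution: in the intercept-only model, the conditional variance is multiplied by $n/b$. They asked for a higher-order theory describing the trade-off between accuracy and cost. Behind this lies a question that does not depend on the algorithm. How many rows does a replicate need in order to be as good as an RB replicate?

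We answer in terms of the leverages $h_i$. Put
$$D=\sum_{i=1}^n h_i^{3/2},\qquad\text{so that}\qquad p^{3/2}n^{-1/2}\le D\le p. \tag{1}$$
Our procedure, the *sparse correction bootstrap* (SCB), takes a draw from the normal approximation and corrects it along at most $D\operatorname{polylog}(n/\delta)$ rows on average. Under moment and smoothness conditions on the residuals, it reproduces the joint RB distribution of the coefficients and the error variance. The error is $\delta$ in total variation, at a resolution of $\delta$ standard errors. No relation between $n$ and $p<n$ is required. For some designs, order $D$ rows are necessary for any correction of this kind.

The trade-off is therefore only logarithmic. Consider balanced designs, where $D\asymp p^{3/2}n^{-1/2}$, and ignore logarithmic factors. If $p\ll n^{1/3}$, most replicates read no row at all. Throughout the range $p\ll n$, a replicate reads $o(p)$ rows and costs $O(p^2)$, the usual cost of one normal draw. This range includes dimensions in which the normal approximation itself fails.

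The idea is to borrow normal noise. A residual plus normal noise of large variance $t$ is, up to a negligible error, a mixture in which a normal component has weight $1-q$, with $q$ roughly $t^{-3/2}$. When that component is selected, the noise is recovered and can be lent to the next row. Only the other rows need to be read. The main difficulty is to find the first loan, since the bootstrap distribution is discrete and its dimension may be nearly $n$. We obtain it from an entropy argument.

Section 1.1 reviews related work. Sections 2 and 3 describe SCB for linear models and generalized linear models (GLMs). Section 4 states the theorems and Section 5 discusses their limits. Proofs are in the Appendix.

### 1.1 A brief review of related work

Scalable resampling methods include the $m$ out of $n$ bootstrap (Bickel et al., 1997), the bag of little bootstraps (Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016). Like SRB, they alter the resampling distribution. He et al. (2026) obtain higher-order coverage from few replicates, and Hasegawa (2026) computes bootstrap $p$-values by transform inversion. Our subject is the cost of each replicate in growing dimension. For scalar i.i.d. summands, sampling a sum in constant expected time goes back to Devroye (1988). In Bayesian computation, Cornish et al. (2019) correct a quadratic approximation by reading a few random observations.

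The quantity $D$ is a Lyapunov ratio. By Bentkus (2005), the normal approximation has error $O(p^{1/4}D)$ on convex sets when third moments are bounded. Our results give $D$ a meaning when it is large: it bounds the number of rows along which the approximation needs repair. The closest structural result we know is that of Daskalakis et al. (2015). They approximate a Poisson multinomial distribution by a discretized normal plus a number of summands polynomial in the dimension and in $1/\delta$.

Several ingredients have precedents. Splitting off a smooth component is standard in total variation limit theorems (Bally and Caramellino, 2016). Zhilova (2016) matches moments with variables that have a normal part. Bounding high-order differences by products of first differences appears in Röllin and Ross (2015), and bounding shifts by entropy increments in Benjamini et al. (2015). Our count of high-leverage rows uses a determinant argument like that of Cohen et al. (2016).

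## 2 Sparse Correction Bootstrap for Linear Models

Consider $Y=X\beta+\epsilon$, where $X$ has rows $X_i'$ and full column rank $p<n$, and let $\hat\beta$ be the least squares estimator. Put $a_i=(X'X)^{-1/2}X_i$, so that $h_i=\|a_i\|^2$. We write $\mathbb I$ for an identity matrix and $Z$ for an independent standard normal vector.

We assume that the column space of $X$ contains the constant vector, so $h_i\ge1/n$. Otherwise we append that column for the simulation only. The replicate for the original model is a function of the quantities simulated for the enlarged one.

### 2.1 Residual bootstrap under the linear model

Let $r_1,\dots,r_n$ be the residuals, ordinary or leverage-adjusted, with empirical mean $\bar r$ and variance $\hat\sigma^2>0$. RB draws $\xi_1,\dots,\xi_n$ independently from the empirical law $\mu$ of the values $(r_i-\bar r)/\hat\sigma$, and uses the errors $\epsilon_i^*=\hat\sigma\xi_i$. Unless stated otherwise, probabilities are conditional on the data.

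For $\xi\sim\mu$, define
$$\gamma=\mathbb E\xi^3,\qquad \omega^2=\mathbb E\xi^4-1-\gamma^2,\qquad \psi(x)=\Big(x,\ \frac{x^2-1-\gamma x}{\omega}\Big)'.$$
When $\omega>0$, the vectors $\zeta_i=\psi(\xi_i)$ have mean zero and identity covariance. With $d=p+1$, set
$$A_i=\begin{pmatrix}a_i&0\\0&n^{-1/2}\end{pmatrix}\in\mathbb R^{d\times2},\qquad U=\begin{pmatrix}S\\Q\end{pmatrix}=\sum_{i=1}^nA_i\zeta_i,\qquad M_J=\sum_{i\in J}A_iA_i'.$$
Then $\sum_iA_iA_i'=\mathbb I$ and $\|A_i\|^2=h_i$. The vector $U$ determines the RB replicate:
$$\hat\beta^*=\hat\beta+\hat\sigma(X'X)^{-1/2}S,\qquad \hat\sigma^{*2}=\frac{\hat\sigma^2}{n}\Big(n+\gamma\sum_ia_i'S+\omega\sqrt n\,Q-\|S\|^2\Big). \tag{2}$$

### 2.2 Sparse correction bootstrap under the linear model

Let $K$ and $L_0$ be sufficiently large absolute constants. The user chooses an accuracy parameter $L\ge\max(L_0,\log n)$ and a resolution $\tau\in[e^{-L},1]$. Put
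$$\Lambda=L^K,\qquad R=\sqrt{20L},\qquad m_3=\mathbb E\|\zeta_1\|^3,\qquad q(t)=20m_3R^3t^{-3/2}.$$
For $t\ge\Lambda$, Result 1 in the Appendix constructs an easily sampled law $\nu_t$ such that $\zeta_1+\sqrt t\,Z$ has, up to a negligible error, the law
$$(1-q(t))\,N(0,(1+t)\mathbb I)+q(t)\,\nu_t. \tag{3}$$

**Preprocessing.** We split the rows into a set $H$, which is always read, and its complement $J$. Write
$$\Sigma=\tau^2\mathbb I+M_J,\qquad \ell_i=\|\Sigma^{-1/2}A_i\|^2.$$
If $n\le\Lambda^4D$, put every row in $H$. Otherwise start with $H=\emptyset$. While some $i\in J$ has $\ell_i>\Lambda^{-2}$, move it to $H$ and update $\Sigma$. Finally set $t_i=1/(\Lambda\ell_i)$ for $i\in J$.

**One replicate.**

1. Include each $i\in J$ in a set $B$ independently with probability $q(t_i)$.
2. Draw $\eta_i\sim\nu_{t_i}$ for $i\in B$, and draw $\zeta_i$ as in RB for $i\in H$.
3. Let $P_L$ be the Taylor polynomial of $\sqrt{1-x}$ at zero of degree $\lceil15L\rceil$, and let $\Delta_B=\sum_{i\in B}(1+t_i)\Sigma^{-1/2}A_iA_i'\Sigma^{-1/2}$. Compute
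$$W=\Sigma^{1/2}P_L(\Delta_B)Z+\sum_{i\in B}A_i\eta_i+\sum_{i\in H}A_i\zeta_i. \tag{4}$$
4. Substitute $W$ for $U$ in (2), replacing a negative variance by zero.

The replicate reads $b=|H|+|B|$ rows.

**Remark.** One might try to resample the rows in $B$ and give the other rows normal errors. That would lose almost all of the skewness. In (4), a few draws $\eta_i$ carry the non-normality of all rows in $J$. These draws have inflated variance, and $\Delta_B$ removes the excess from the normal term.

## 3 Sparse Correction Bootstrap for Generalized Linear Models

Consider a GLM with canonical link, fitted means $\hat\mu_i$ and fitted variances $\hat V=\operatorname{diag}(\hat v_i)$. The one-step residual bootstrap of Moulton and Zeger (1991), which SRB accelerates, resamples centered Pearson residuals and returns
$$\hat\beta^*=\hat\beta+(X'\hat VX)^{-1}X'\hat V^{1/2}\epsilon^*.$$
Given the data, this is RB with design $\hat V^{1/2}X$. We apply Section 2 to that matrix, appending a constant column if needed. The leverages and $D$ then refer to the resulting matrix.

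## 4 Theory for the Sparse Correction Bootstrap

We count operations on real numbers, with unit cost for elementary functions and for uniform and normal draws. Cholesky factors may replace the symmetric square roots.

### 4.1 Linear models

Both assumptions concern the empirical law $\mu$ alone. Theorem 4 derives them from conditions on the errors.

**Assumption 1.** $\mathbb E\xi^6\le L$ and $\omega\ge1/L$.

**Assumption 2.** (i) There is a closed interval $\mathcal I\subset[-L,L]$ of length $1/L$, each of whose subintervals of length $L^{-4}$ has $\mu$-mass at least $L^{-5}$. (ii) $|\mathbb E\exp\{\mathrm i(s_1\xi+s_2\xi^2)\}|\le1-1/L$ whenever $1\le\|s\|\le e^{4L}$.

**Theorem 1.** *Under Assumption 1, the following hold for every design.*

1. *$\mathbb Eb\le\Lambda^5D$.*
2. *Preprocessing takes $O(np^2+\Lambda^4npD)$ operations. Each replicate takes $O(p^2+Lp\,\mathbb Eb)$ expected operations.*
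3. *The first $p$ coordinates of $W$ differ from a $N(0,(1+\tau^2)\mathbb I)$ vector by a linear combination of the $b$ vectors $a_i$, $i\in H\cup B$.*

By (1), the cost per replicate is at most $p^2$ times a fixed power of $L$. The next theorem is the main result.

**Theorem 2.** *Suppose that Assumption 1 holds, and that either*

*(a) Assumption 2 holds and $\tau=e^{-L}$, or*

*(b) $\Lambda\max_i\sqrt{h_i}\le\tau\le1$.*

*Then $d_{TV}(W,\,U+\tau Z)\le e^{-L}$.*

Some perturbation is needed in this statement, because $U$ is discrete and $W$ is continuous. In case (a), taking $L=\max\{L_0,\log(n/\delta)\}$ makes both $\tau$ and the error at most $\delta$, and the design is arbitrary. Case (b) allows lattice residuals at a coarser resolution. In either case, the first $p$ coordinates of $U+\tau Z$ give the smoothed residual bootstrap with normal kernel and bandwidth $\tau\hat\sigma$.

For small leverages, the perturbation can be removed from statements about confidence regions.

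**Corollary 1.** *Under Assumptions 1 and 2, if $\tau=e^{-L}$ and $\max_ih_i\le\Lambda^{-3}$, then for an absolute constant $C$,*
$$\sup_{\mathcal A\subset\mathbb R^d\ \mathrm{convex}}|\Pr(W\in\mathcal A)-\Pr(U\in\mathcal A)|\le Cp\sqrt L\,e^{-L}.$$

By (2), $\hat\sigma^{*2}$ is concave in $U$. The corollary therefore covers the studentized events $\{T(\hat\beta^*-\hat\beta)\le x\hat\sigma^*\}$ for every convex $T$ and $x\ge0$. With $L=(j+2)\log n$ the bound is $o(n^{-j})$, so SCB and RB agree on these events to any prescribed order.

The number of rows in Theorem 1 cannot be improved in general.

**Theorem 3.** *Consider a one-way layout with $p$ groups of size $m$. Suppose $\gamma\ne0$ and $m\ge C(\mathbb E\xi^4)^2/\gamma^2$, for a sufficiently large absolute constant $C$. Let $0\le\tau\le1$, and let $V$ satisfy $d_{TV}(V,S+\tau Z)\le\delta$. If $V$ differs from a centered normal vector by a linear combination of $\{a_i:i\in B\}$ for a random set $B$, then*
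$$\mathbb E|B|\ge|\gamma|D/40-p\delta.$$

It remains to check the assumptions. If $n<\Lambda^2p$, then (1) shows that SCB reads every row, and ordinary RB already meets the cost bound. Only the other case needs attention.

**Theorem 4.** *Let the errors be i.i.d. from a fixed law with mean zero and finite sixth moment, which dominates a positive multiple of Lebesgue measure on some interval. Let $n\to\infty$ along any sequence of fixed designs and parameters $L\ge\log n$ with $n\ge\Lambda^2p$. Then the ordinary residuals satisfy Assumptions 1 and 2 with probability tending to one. So do the adjusted residuals $\hat\epsilon_i/\sqrt{1-h_i}$, provided $\max_ih_i\le1-1/n$.*

### 4.2 Generalized linear models

Theorems 1 and 2 and Corollary 1 are conditional on the data, so they apply unchanged to Section 3. For discrete responses, the smoothness in Assumption 2 can come from a continuous covariate. We make this precise for logistic and Poisson regression, with $r_i=(Y_i-\hat\mu_i)/\sqrt{\hat v_i}$.

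**Assumption 3.** The pairs $(X_i,Y_i)$ are i.i.d. There are a constant $c>0$, a fixed interval, and deterministic sets $\Theta\subset\mathbb R^p$ of diameter at most $n^c$ such that:

1. With probability tending to one, $\hat\beta\in\Theta$, $\max_i(\|X_i\|+Y_i)\le n^c$ and $\max_i|X_i'\hat\beta|\le c\log n$.
2. For every $\theta\in\Theta$, the measure $\Pr(Y_1=0,\ X_1'\theta\in\cdot)$ dominates $1/c$ times Lebesgue measure on that interval.
3. $n^{-1}\sum_ir_i^6=O_P(1)$.

**Theorem 5.** *Consider logistic or Poisson regression under Assumption 3. If $n\to\infty$ with $L\ge\log n$ and $n\ge\Lambda^2p$, then Assumptions 1 and 2 hold with probability tending to one.*

## 5 Discussion

For residuals satisfying our assumptions, the residual bootstrap can be simulated to accuracy $\delta$ at the cost of the normal approximation times a power of $\log(n/\delta)$, in any dimension.

These are complexity results. The exponent $K$ given by the proof is large, we report no experiments, and practical use would require much less conservative tuning. Theorem 3 bounds the number of corrected rows for particular designs, and is not a lower bound on running time. SCB also reproduces RB whether or not RB is statistically valid. On that separate question, see El Karoui and Purdom (2018) and Choudhury and Das (2026).

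Two directions remain open. One is to determine the smallest number of corrections for each individual design. The other is to obtain the same dependence on dimension when the GLM is fully refitted in each replicate.

## Appendix

Throughout, $C$ denotes an absolute constant that may change between occurrences and **does not depend on $K$**. Thus $L^C/\Lambda$ can be made as small as needed by choosing $K$ last. Assumption 1 gives $|\gamma|,\omega,1/\omega,m_3\le L^C$. Also $n\le e^L$ and $d\le e^L$.

We write $V\approx V'$ when $d_{TV}(V,V')\le Ce^{-3L}$. A summand $N(0,\Gamma)$ is independent of the other summands given $\Gamma$, and is set to zero if $\Gamma$ is not positive semidefinite.

### A.1 Two preliminary results

**Result 1.** *Under Assumption 1, let $t\ge\Lambda$ and $q=q(t)$. Then $(1+t)q\le1/4$. There is a law $\nu_t$, which can be sampled in $O(\log n)$ expected operations, such that (3) is within $Ce^{-5L}$ of the law of $\zeta_1+\sqrt t\,Z$ in total variation.*

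**Proof.** The first claim follows from $(1+t)q\le40m_3R^3\Lambda^{-1/2}$. For $y,v\in\mathbb R^2$, put
$$T(y,v)=1+y'v+\tfrac12\{(y'v)^2-\|v\|^2\},\qquad \rho(y,v)=e^{y'v-\|v\|^2/2}\,1\{R\|v\|\le1\}-T(y,v).$$
If $\|y\|\le R$, then $|\rho(y,v)|\le3R^3\|v\|^3$. This follows from Taylor's theorem when $R\|v\|\le1$, and by bounding each term of $T$ otherwise.

Let $\phi$ be the standard bivariate normal density, and write the $N(0,(1+1/t)\mathbb I)$ density as $g\phi$. Then
$$g(y)=\frac t{t+1}\exp\frac{\|y\|^2}{2(t+1)},\qquad T_0(y):=\mathbb E\,T(y,\zeta_1/\sqrt t)=1+\frac{\|y\|^2-2}{2t}.$$
For $\|y\|\le R$ we have $|g-1|\le1/10$ and $|g-T_0|\le CR^4/t^2\le q/20$. Hence, for such $y$ and all $z\neq0$,
$$w(y,z):=T_0(y)-(1-q)g(y)+m_3\,\rho(y,z/\sqrt t)/\|z\|^3\ \in\ [0.7q,\,1.3q].$$

One trial of the sampler draws $\tilde\zeta$ from the law $\|z\|^3\Pr(\zeta_1\in dz)/m_3$, by binary search in a stored table. It then does one of the following, each with probability $1/2$.

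- Propose $y=Z$, and accept with probability $1\{\|y\|\le R\}\,w(y,\tilde\zeta)/(2q)$.
- Propose $y=Z+\tilde\zeta/\sqrt t$, and accept with probability $1\{R\|\tilde\zeta\|>\sqrt t\}\,m_3/(2q\|\tilde\zeta\|^3)$.

Both numbers lie in $[0,1]$, and a trial succeeds with probability at least $1/6$. Let $\nu_t$ be the law of $\sqrt t\,y$ at the first success.

Write the density of $Z+\zeta_1/\sqrt t$ as $f=f_\le+f_>$, according to whether $R\|\zeta_1\|\le\sqrt t$. The accepted proposal in one trial has subprobability density $f_0/(4q)$, where
$$f_0=f_>+1\{\|y\|\le R\}\{f_\le-(1-q)g\phi\}.$$
Both $f_\le$ and $g\phi$ give mass at most $e^{-R^2/4}=e^{-5L}$ to $\{\|y\|>R\}$. Thus $\|f-(1-q)g\phi-f_0\|_1\le2e^{-5L}$, and so $|\int f_0-q|\le2e^{-5L}$. Normalizing $f_0$ proves the claim. ∎

**Result 2.** *Let $0\preceq V_i\preceq m\mathbb I$ be fixed matrices of size at most $d$, and let $\delta_i$ be independent Bernoulli variables with means $\pi_i$. Each of the following holds with probability at least $1-de^{-5L}$:*
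$$\sum\delta_iV_i\preceq2\sum\pi_iV_i+5Lm\,\mathbb I,\qquad \sum\delta_iV_i\succeq\tfrac12\sum\pi_iV_i-5Lm\,\mathbb I.$$

**Proof.** By Tropp (2012, Theorem 3.6), independent symmetric matrices with $\mathbb Ee^{\Xi_i}\preceq\mathbb I$ satisfy $\Pr\{\lambda_{\max}(\sum\Xi_i)\ge s\}\le de^{-s}$. Take $\Xi_i=(\delta_i-2\pi_i)V_i/m$ or $\Xi_i=(\pi_i/2-\delta_i)V_i/m$. The hypothesis holds because $\mathbb Ee^{\delta_ix}\le e^{2\pi_ix}$ and $\mathbb Ee^{-\delta_ix}\le e^{-\pi_ix/2}$ for $0\le x\le1$. ∎

### A.2 Proof of Theorem 1

If $n\le\Lambda^4D$, part 1 is immediate. Otherwise, each move to $H$ multiplies $\det\Sigma$ by at most $1-\Lambda^{-2}$. The eigenvalues of $M_H$ lie in $[0,1]$, so convexity gives
$$\Lambda^{-2}|H|\le-\log\det\Big(\mathbb I-\frac{M_H}{1+\tau^2}\Big)\le\log(1+\tau^{-2})\operatorname{tr}M_H\le6L\sum_{i\in H}h_i.$$
By Hölder's inequality the last sum is at most $|H|^{1/3}D^{2/3}$. Hence $|H|\le(6L\Lambda^2)^{3/2}D$. Together with (1), this shows that
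$$n>\Lambda^4D\quad\Longrightarrow\quad|J|\ge n/2\ \text{ and }\ n\ge\Lambda^2p. \tag{5}$$

Let $\Pi$ project onto the eigenvectors of $M_H$ with eigenvalue above $1/2$. Its rank is at most $2\operatorname{tr}M_H\le4|H|$. Since $\Sigma=(1+\tau^2)\mathbb I-M_H$, for $i\in J$ we have
$$\ell_i\le2h_i+\ell_i',\qquad \ell_i':=\|\Pi\Sigma^{-1/2}A_i\|^2\le1,\qquad \sum_{i\in J}\ell_i'\le\operatorname{rank}\Pi.$$
Therefore $\sum_J\ell_i^{3/2}\le4D+6|H|$, and
$$\mathbb Eb=|H|+20m_3R^3\Lambda^{3/2}\sum_{i\in J}\ell_i^{3/2}\le L^C\Lambda^{9/2}D\le\Lambda^5D.$$

For part 2, each move to $H$ updates all the $\ell_i$ in $O(np)$ operations by the Sherman–Morrison formula. The remaining preprocessing, including storage of the $\Sigma^{-1/2}A_i$, costs $O(np^2)$.

To draw $B$, place a unit-rate Poisson process on consecutive intervals of lengths $-\log(1-q(t_i))$. Select the intervals that are hit, locating each point by binary search. Horner's rule evaluates $P_L(\Delta_B)Z$ in $O(p+Lp|B|)$ operations, without forming $\Delta_B$. The remaining matrix products cost $O(p^2+pb)$.

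For part 3, take independent standard normal $g_i\in\mathbb R^2$ and set $G=\Sigma^{1/2}Z+\sum_HA_ig_i$, with $Z$ as in (4). Then $G\sim N(0,(1+\tau^2)\mathbb I)$. As $P_L(0)=1$, the vector $W-G$ lies in the span of the columns of $A_i$, $i\in H\cup B$. ∎

### A.3 Proof of Theorem 2

If $n\le\Lambda^4D$, then $W$ has exactly the law of $U+\tau Z$. Assume otherwise, so that (5) applies.

**In Sections A.3 and A.4, we rename $\Sigma^{-1/2}A_i$ as $A_i$**, and redefine $a_i$ and $M$ accordingly. Since $\Sigma$ is block diagonal, $A_i=\operatorname{diag}(a_i,c_0)$ with $c_0^2=(n\tau^2+|J|)^{-1}\le2/n$. Put $\Gamma=\tau^2\Sigma^{-1}/2$. Then, for $i\in J$,
$$2\Gamma+M_J=\mathbb I,\qquad \|A_i\|^2\le\Lambda^{-2},\qquad t_i\ge\Lambda,\qquad(1+t_i)\|A_i\|^2\le2/\Lambda.$$
It suffices to prove
$$\sum_{i\in J}A_i\zeta_i+N(0,2\Gamma)\ \approx\ \sum_{i\in B}A_i\eta_i+P_L(\Delta_B)Z. \tag{6}$$
Indeed, multiplying by $\Sigma^{1/2}$ and adding the rows in $H$ turns the two sides into $U+\tau Z$ and $W$.

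We first formalize the borrowing argument.

**Result 3.** *Let $J'\subset J$. Take any $t_i\ge\Lambda$ with $(1+t_i)\|A_i\|^2\le m$ on $J'$, and generate $B'\subset J'$, $\eta_i$ and $\Delta_{B'}$ from these values as in Section 2.2. If $\Gamma_0\succeq6Lm\,\mathbb I$, then*
$$\sum_{i\in J'}A_i\zeta_i+N(0,\Gamma_0)\ \approx\ \sum_{i\in B'}A_i\eta_i+N(0,\Gamma_0+M_{J'}-\Delta_{B'}).$$
*Moreover, $\Delta_{B'}\preceq M_{J'}/2+5Lm\,\mathbb I$ with probability at least $1-de^{-5L}$.*

**Proof.** The last claim follows from Result 2 and $(1+t_i)q(t_i)\le1/4$. Number the rows of $J'$ from one, and let $B_j'=B'\cap\{1,\dots,j\}$. Define
$$\Gamma_j=\Gamma_0+M_{\{1,\dots,j\}}-\Delta_{B_j'},\qquad V_j=\sum_{i\in B_j'}A_i\eta_i+N(0,\Gamma_j)+\sum_{i>j}A_i\zeta_i.$$
The same bound, applied to the first $j$ rows, gives $\Gamma_j\succeq m\mathbb I$ except with probability $de^{-5L}$.

On that event, split off $A_{j+1}\sqrt{t_{j+1}}\,Z$ from the normal term and apply Result 1 to $\zeta_{j+1}+\sqrt{t_{j+1}}\,Z$. If the normal component of (3) is selected, the covariance increases by $A_{j+1}A_{j+1}'$. Otherwise it decreases by $t_{j+1}A_{j+1}A_{j+1}'$, and the term $A_{j+1}\eta_{j+1}$ appears. In both cases we obtain $V_{j+1}$. Thus $d_{TV}(V_j,V_{j+1})\le Cde^{-5L}$, and we sum over $j$. ∎

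Applying Result 2 to a uniformly random split shows that there is a fixed partition $J=J_1\cup J_2$ with
$$\Gamma+M_{J_1}\succeq\mathbb I/5,\qquad\Gamma+M_{J_2}\succeq\mathbb I/5. \tag{7}$$
Let $V=\sum_{J_1}A_i\zeta_i+N(0,\Gamma)$. The next result supplies the first loan. It is proved in Section A.4.

**Result 4.** *Under the hypotheses of Theorem 2, $V\approx V'+N(0,\kappa\mathbb I)$ for some random vector $V'$ and some fixed $\kappa\ge L^{-C}$.*

We apply Result 3 with $m=2/\Lambda$, noting that $\kappa\ge6Lm$. Put $B_j=B\cap J_j$ and $\Gamma'=\Gamma+M_{J_2}-\Delta_{B_2}$. By (7) and Result 3, $\Gamma'\succeq\mathbb I/11$ except with probability $de^{-5L}$. The left side of (6) satisfies
$$\begin{aligned}
V+\sum_{J_2}A_i\zeta_i+N(0,\Gamma)&\approx V'+\sum_{J_2}A_i\zeta_i+N(0,\kappa\mathbb I+\Gamma)\\
&\approx V'+\sum_{B_2}A_i\eta_i+N(0,\kappa\mathbb I+\Gamma')\\
&\approx V+\sum_{B_2}A_i\eta_i+N(0,\Gamma')\\
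&\approx\sum_BA_i\eta_i+N(0,\mathbb I-\Delta_B).
\end{aligned}$$
The first and third steps use Result 4, in opposite directions. The second uses Result 3 on $J_2$. The fourth uses it on $J_1$, conditionally on $B_2$, with $\Gamma_0=\Gamma+\Gamma'$. The vector $V'$ has disappeared, so the algorithm never needs to construct it.

Finally, $\Delta_B\preceq\frac23\mathbb I$ except with probability $de^{-5L}$. On $[0,2/3]$,
$$0\le P_L(x)-\sqrt{1-x}\le(2/3)^{15L}\le e^{-6L}.$$
Comparing coordinates in an eigenbasis of $\Delta_B$, the conditional laws of $P_L(\Delta_B)Z$ and $N(0,\mathbb I-\Delta_B)$ differ by at most $Cde^{-6L}$. This proves (6). ∎

### A.4 Proof of Result 4

In case (b), no row is moved to $H$, and $2\Gamma\succeq\Lambda^2\ell\,\mathbb I$ with $\ell=\max_i\ell_i$. Apply Result 3 to $J_1$ with all $t_i=\Lambda$, $m=2\Lambda\ell$ and $\Gamma_0=\Gamma$. By (7), the resulting covariance is at least $\mathbb I/11$ except with probability $de^{-5L}$. We may take $\kappa=1/11$.

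Now consider case (a), and put $k=\lceil L\rceil$. The matrix $\Gamma/k$ is block diagonal and at least $e^{-3L}\mathbb I$. We will replace $\mu$, one row at a time, by a law with a normal mixture component.

**Step 1: the replacement law.** Let $x_0$ be the midpoint of $\mathcal I$, and put $\sigma_0^2=L^{-4}$ and $\alpha=L^{-5}/2$. Let $\lambda$ be $N(x_0,\sigma_0^2)$ conditioned on $\mathcal I$.

Suppose that a polynomial $P$ of degree at most $3k$ is nonnegative on $\mathcal I$. Markov's polynomial inequality gives $\max_{\mathcal I}|P'|\le18k^2L\max_{\mathcal I}P$. So $P$ is at least half its maximum on a subinterval of length $L^{-4}$, and Assumption 2(i) yields
$$\int_{\mathcal I}P\,d\mu\ge\alpha\max_{\mathcal I}P\ge\alpha\int P\,d\lambda.$$
Thus $P\mapsto\int_{\mathcal I}P\,d\mu-\alpha\int P\,d\lambda$ is a positive functional on these polynomials. By the Riesz extension and representation theorems, it is given by a positive measure on $\mathcal I$.

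Consequently there is a probability law $\mu_1=(1-\alpha)\mu_0+\alpha\lambda$ that equals $\mu$ outside $\mathcal I$ and has the same moments up to order $3k$. Put
$$\mu_2=(1-\alpha)\mu_0+\alpha N(x_0,\sigma_0^2).$$
Then $d_{TV}(\mu_1,\mu_2)\le e^{-5L}$ and $\int\|\psi\|^2d\mu_2\le L^C$.

**Step 2: some row is hidden by the others.** Suppose that the rows in $\mathcal C\subset J_1$ have been converted to $\xi_j\sim\mu_2$, while those in $\mathcal U=J_1\setminus\mathcal C$ still have law $\mu$. Suppose also that $\operatorname{tr}M_{\mathcal U}>1/10$. For a fixed $\mathcal E\subset J_1$, put
$$V_{\mathcal E}=\sum_{j\in\mathcal E}A_j\psi(\xi_j)+N(0,\Gamma/k),\qquad \iota(\mathcal E)=I\big((\xi_j)_{j\in\mathcal E\cap\mathcal U};V_{\mathcal E}\big),$$
where $I$ is mutual information. Now let $\mathcal E$ contain each row independently with probability $1/k$. We claim that
$$\mathbb E\,\iota(\mathcal E)\le L^C\operatorname{tr}M_{\mathcal U}. \tag{8}$$

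The last coordinate of $V_{\mathcal E}$ has variance at most $L^C$ and contains independent normal noise of variance at least $e^{-3L}$. Given the other coordinates, it therefore contributes at most $CL$ to the information.

For the first $p$ coordinates, reveal the set $\mathcal F\subset\mathcal E\cap\mathcal C$ of rows using the normal component of $\mu_2$. Reveal also the values of the other rows in $\mathcal E\cap\mathcal C$. These variables are independent of the unconverted rows, so revealing them cannot decrease the information. Let $\Gamma_{11}$ be the leading $p\times p$ block of $\Gamma$, and set
$$\Omega=\Gamma_{11}/k+\sigma_0^2\sum_{j\in\mathcal F}a_ja_j',\qquad M=\sum_{j\in\mathcal U}a_ja_j'.$$
The normal law maximizes entropy for a given covariance. Hence the conditional information is at most
$$\tfrac12\log\frac{\det(\Omega+M)}{\det\Omega}\le2L\operatorname{tr}\{(\Omega+M)^{-1}M\}. \tag{9}$$
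To see the inequality, note that $e^{-3L}\mathbb I\preceq\Omega\preceq\Omega+M\preceq\mathbb I$. The eigenvalues of $(\Omega+M)^{-1}M$ thus lie in $[0,1-e^{-3L}]$, where $-\log(1-x)\le4Lx$.

Averaged over $\mathcal E$, the set $\mathcal F$ contains each row of $\mathcal C$ independently with probability $\alpha/k$. By Result 2 and (7), except with probability $de^{-5L}$,
$$\Omega+M\succeq\sigma_0^2\Big(\frac{\alpha}{10k}-5L\Lambda^{-2}\Big)\mathbb I\succeq L^{-C}\mathbb I.$$
On this event (9) is at most $L^C\operatorname{tr}M$, and it is always at most $2Lp$. Since $\operatorname{tr}M_{\mathcal U}>1/10$, the additive terms are absorbed and (8) follows.

Independence of the rows gives $\iota(\mathcal E)\ge\sum_{j\in\mathcal E\cap\mathcal U}I(\xi_j;V_{\mathcal E})$. Also $\operatorname{tr}M_{\mathcal U}\le2\Lambda^{-2}|\mathcal U|$. Therefore
$$\frac1k\sum_{j\in\mathcal U}\mathbb E\,I(\xi_j;V_{\mathcal E\cup\{j\}})\le L^C\Lambda^{-2}|\mathcal U|.$$
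Choose $i\in\mathcal U$ with the smallest summand. Assign the rows of $J_1\setminus\{i\}$ independently and uniformly to $k$ batches. Each batch is distributed as $\mathcal E\setminus\{i\}$. By averaging the sum of the $k$ informations, some fixed partition $\mathcal E_1,\dots,\mathcal E_k$ satisfies
$$I\big(\xi_i;\,V_{\mathcal E_l}+A_i\psi(\xi_i)\big)\le L^C\Lambda^{-2},\qquad l=1,\dots,k. \tag{10}$$

**Step 3: that row can be converted.** Let $\chi(s)=\mathbb Ee^{\mathrm is'\psi(\xi)}$ for $\xi\sim\mu$. Every characteristic function satisfies $1-|\chi(js)|^2\le j^2(1-|\chi(s)|^2)$ for positive integers $j$. Passing between $(x,x^2)$ and $\psi(x)$ changes the norm of a frequency by a factor of at most $L^C$. Hence Assumption 2(ii) gives
$$1-|\chi(s)|^2\ge L^{-C}\min(1,\|s\|^2),\qquad\|s\|\le e^{3L}. \tag{11}$$

Let $f_l$ be the density of $V_{\mathcal E_l}$. Let $\pi$ be the probability measure with density $(2\pi)^{-d}|\widehat{\sqrt{f_l}}|^2$, where the hat denotes the Fourier transform. Write $f^x=f_l(\cdot-A_i\psi(x))$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. So the information in (10) is at least
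$$\mathbb E\big\|\sqrt{f^\xi}-\sqrt{\mathbb Ef^\xi}\big\|_2^2\ \ge\ \mathbb E\big\|\sqrt{f^\xi}-\mathbb E\sqrt{f^\xi}\big\|_2^2=\int(1-|\chi(A_i'u)|^2)\,\pi(du),$$
where the equality is Plancherel's identity.

Convolution does not increase Fisher information, so
$$4\int\|u\|^2\pi(du)=\int\frac{\|\nabla f_l\|^2}{f_l}\le\operatorname{tr}(\Gamma/k)^{-1}\le de^{3L}.$$
Thus $\pi(\|u\|>e^{3L})\le e^{-2L}$. Combining this with (10) and (11),
$$\int\min(1,\|A_i'u\|^2)\,\pi(du)\le L^C\Lambda^{-2}+e^{-2L}.$$

Fix an axis-parallel rectangle containing $\psi(\mathcal I)$, with diameter at most $L^C$. For every $w\in\mathbb R^2$ no longer than this diameter, Cauchy–Schwarz and Plancherel give
$$\|f_l(\cdot-A_iw)-f_l\|_1^2\le4\int|e^{\mathrm iw'A_i'u}-1|^2\pi(du)\le L^C(\Lambda^{-2}+e^{-2L})\le e^{-14}. \tag{12}$$

Give the batches independent normal terms, so that $\sum_lV_{\mathcal E_l}+A_i\psi(\xi_i)$ is the current version of $V$. For measurable $0\le\varphi\le1$, define the continuous function
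$$F(z)=\mathbb E\,\varphi\Big(\sum_lV_{\mathcal E_l}+A_iz\Big),\qquad z\in\mathbb R^2.$$
A $k$th difference of $f_1*\cdots*f_k$ is the convolution of one first difference of each factor. By (12), every $k$th difference of $F$ with such a step $w$ is at most $e^{-7k}$ in absolute value.

We use Whitney's inequality in the form proved by Gilewicz et al. (2002). If $\mathcal L$ is Lagrange interpolation at $k$ equally spaced nodes of an interval, endpoints included, then for continuous $g$ the error $\|g-\mathcal Lg\|_\infty$ is at most three times the largest absolute $k$th difference of $g$ within the interval. The operator norm of $\mathcal L$ is at most $2^k$.

Interpolating in each variable in turn gives a polynomial $P$, of degree less than $k$ in each variable, with
$$|F-P|\le3(1+2^k)e^{-7k}\le Ce^{-5L}$$
on the rectangle. The measure $\mu-\mu_1$ is supported in $\mathcal I$ and annihilates $P\circ\psi$, whose degree is below $3k$. Therefore $|\int F\circ\psi\,d(\mu-\mu_2)|\le Ce^{-5L}$. Since $\varphi$ was arbitrary, converting row $i$ changes the law of $V$ by at most $Ce^{-5L}$.

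Start from $\mathcal C=\emptyset$ and repeat Steps 2 and 3 until $\operatorname{tr}M_{\mathcal U}\le1/10$. The total error is at most $Ce^{-4L}$. At the end, (7) gives
$$\Gamma+M_{\mathcal C}\succeq\mathbb I/10. \tag{13}$$

**Step 4: extracting the normal component.** The last diagonal entry of $\Gamma$ is at most $\tau^2\le1/20$, and $c_0^2\le2/n$. So (13) implies $|\mathcal C|\ge n/40$.

Among the converted rows that use $N(x_0,\sigma_0^2)$, place each in $\mathcal F_1$ with probability $5/6$ and in $\mathcal F_2$ otherwise. The mean of $|\mathcal F_1|-2|\mathcal F_2|$ is at least $\alpha n/80$. By (5) and Hoeffding's inequality,
$$|\mathcal F_1|\ge2|\mathcal F_2|+p+1$$
except with probability $e^{-3L}$. Condition on sets satisfying this inequality.

Write $(\xi_j)_{j\in\mathcal F_1}=x_0\mathbf1+\sigma_0g$ with $g$ standard normal. Choose a subspace of dimension $2|\mathcal F_2|$ orthogonal to $\mathbf1$ and to the $p$ columns of the matrix with rows $a_j'$, $j\in\mathcal F_1$. The projection $g_0$ of $g$ onto this subspace enters $V$ only through the term $c_0\sigma_0^2\|g_0\|^2/\omega$ in the last coordinate, and is independent of all other terms.

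Represent $\|g_0\|^2$ as a sum of independent $\chi^2_2$ variables $e_j$, $j\in\mathcal F_2$. Each row in $\mathcal F_2$ then contributes $A_j\vartheta_j$, where the vectors
$$\vartheta_j=\psi(\xi_j)+(0,\sigma_0^2e_j/\omega)'$$
are i.i.d. Let $\psi_2$ be the second coordinate of $\psi$. The density of $\vartheta_j$ is at least $L^{-C}$ on
$$\{(x,y):|x-x_0|\le\sigma_0,\quad0<y-\psi_2(x)<2\sigma_0^2/\omega\}.$$
Since $|\psi_2'|\le L^C$ there, this set contains a disc with some center $z_0$ and radius $r\ge L^{-C}$, $r\le1$.

Put $\kappa_1=r^2/(10L)$. The law $N(z_0,\kappa_1\mathbb I)$ has density at most $L^C$ and mass $e^{-5L}$ outside the disc. Hence the law of $\vartheta_j$ is within $e^{-5L}$ of a mixture giving this normal law a weight $\alpha_1\ge L^{-C}$. Make this replacement for every $j\in\mathcal F_2$.

Let $\mathcal F_3$ be the set of rows using that component. Before any conditioning, it contains each row of $\mathcal C$ independently with probability $\alpha\alpha_1/6$. Given the three sets, the sum has an independent normal summand with covariance $\Gamma+\kappa_1M_{\mathcal F_3}$. By Result 2 and (13), except with probability $de^{-5L}$,
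$$\Gamma+\kappa_1M_{\mathcal F_3}\succeq\kappa_1\Big(\frac{\alpha\alpha_1}{120}-5L\Lambda^{-2}\Big)\mathbb I\succeq\kappa\mathbb I,\qquad\kappa:=\frac{\kappa_1\alpha\alpha_1}{240}.$$
Splitting off $N(0,\kappa\mathbb I)$ and averaging over the sets proves the result. ∎

### A.5 Proof of Corollary 1

The leverage bound implies $n>\Lambda^4D$ and $H=\emptyset$. By Section A.3, given $B$ and the $\eta_i$, the vector $W$ is normal with covariance at least $\mathbb I/3$, except on an event of probability $de^{-5L}$.

By Theorem 2 and normal concentration, there is a coupling in which
$$\|W-U\|\le r:=e^{-L}(\sqrt d+\sqrt{2L})$$
with probability at least $1-2e^{-L}$. Convex sets in $\mathbb R^d$ have standard Gaussian surface area at most $4d^{1/4}$ (Ball, 1993). So $W$ lies within $r$ of the boundary of a given convex set with probability at most $Cd^{1/4}r+de^{-5L}$. The claim follows. ∎

### A.6 Proof of Theorem 3

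Each $a_i$ is $m^{-1/2}$ times a coordinate vector, and $D=p/\sqrt m$. Taylor expansion gives
$$\mathbb Ee^{\mathrm i(S_j+\tau Z_j)}=\exp\Big\{-\frac{1+\tau^2}2-\frac{\mathrm i\gamma}{6\sqrt m}+O\Big(\frac{\mathbb E\xi^4}m\Big)\Big\}.$$
Since $\gamma^2\le\mathbb E\xi^4$, the condition on $m$ makes $|\gamma|/\sqrt m$ small and makes the remainder a small fraction of it. As $e^{-1}/6>1/20$, we obtain
$$|\mathbb E\sin(S_j+\tau Z_j)|\ge|\gamma|/(20\sqrt m).$$
The centered normal vector $G$ has $\mathbb E\sin G_j=0$. Hence $\Pr(V_j\ne G_j)\ge|\gamma|/(40\sqrt m)-\delta$. The vectors $V$ and $G$ differ in at most $|B|$ coordinates, so summing over $j$ proves the theorem. ∎

### A.7 Proofs of Theorems 4 and 5

Here probabilities refer to the data, and constants may depend on the model.

**Result 5.** *Let $n\to\infty$ with $L\ge\log n$ and $n\ge\Lambda^2p$. Suppose $r_i=\varrho_i(\hat\theta)$ with probability tending to one, where the $\varrho_i$ are independent random functions on a deterministic set $\Theta\subset\mathbb R^p$ of diameter $n^{O(1)}$. Suppose also that:*

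1. *With probability tending to one, $\hat\theta\in\Theta$ and all $\varrho_i$ are $n^{O(1)}$-Lipschitz.*
2. *There are $c>0$ and a fixed bounded interval $\mathcal I_0$ such that, for each $\theta\in\Theta$, at least $n/2$ of the laws of the $\varrho_i(\theta)$ dominate $c$ times Lebesgue measure on $\mathcal I_0$.*
3. *$n^{-1}\sum_ir_i^6=O_P(1)$.*

*Then Assumptions 1 and 2 hold with probability tending to one.*

**Proof.** Discarding an event of arbitrarily small probability, we may assume that the average in condition 3 is bounded by a constant. In particular, $\max_i|r_i|\le n$ for large $n$.

Take nets of $\Theta$ and of $\{s\in\mathbb R^2:\|s\|\le e^{5L}\}$ with mesh $e^{-c'L}$, for a large constant $c'$. Take also a grid of cells of length $L^{-9/2}$ in $\mathcal I_0$. At the net points, consider the fraction of the $\varrho_i(\theta)$ in each cell, and the average of $\exp\{\mathrm i(s_1\varrho_i(\theta)+s_2\varrho_i(\theta)^2)\}$. There are $e^{O(pL)}$ such averages. By Hoeffding's inequality and $n\ge\Lambda^2p$, all are within $L^{-5}$ of their expectations with probability tending to one.

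The Lipschitz bound transfers these estimates to $\hat\theta$, with two consequences. First, every subinterval of $\mathcal I_0$ of length $l\ge5L^{-9/2}$ contains a fraction at least $c''l$ of the residuals, for a constant $c''>0$. Second, uniformly for $\|s\|\le e^{5L}$,
$$\Big|\frac1n\sum_ie^{\mathrm i(s_1r_i+s_2r_i^2)}\Big|\le1-\frac c2\Big[|\mathcal I_0|-\Big|\int_{\mathcal I_0}e^{\mathrm i(s_1x+s_2x^2)}dx\Big|\Big]+o(1).$$
The bracket is continuous and positive for $s\ne0$. By van der Corput's lemma it tends to $|\mathcal I_0|$ as $\|s\|\to\infty$. It is therefore bounded away from zero outside any neighborhood of the origin.

The quantities $\hat\sigma^2$ and $\hat\sigma^4\omega^2$ are the smallest empirical mean squares, at the residuals, of monic polynomials of degrees one and two. The first consequence, applied to three separated subintervals, bounds both away from zero. The sixth-moment bound keeps $|\bar r|$ and $\hat\sigma$ bounded. Standardization thus changes lengths and frequencies by bounded factors. Since $L\to\infty$, both assumptions follow. ∎

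For Theorem 4, take
$$\varrho_i(\theta)=w_i(\epsilon_i-a_i'\theta),\qquad\hat\theta=\sum_ia_i\epsilon_i,\qquad\Theta=\{\|\theta\|^2\le pL\},$$
with $w_i=1$ or $w_i=(1-h_i)^{-1/2}\le\sqrt n$. Condition 1 follows from $\mathbb E\|\hat\theta\|^2=p\operatorname{Var}\epsilon_1$.

We have $\sum_ih_i=o(n)$ and $\sum_i(a_i'\theta)^2\le pL=o(n)$. So, for all but $o(n)$ indices, both $w_i-1$ and $|a_i'\theta|$ are below any fixed positive constant. This gives condition 2 on the middle third of a bounded interval on which the error law dominates a multiple of Lebesgue measure. Each residual is a linear combination of the errors with coefficient vector of norm at most one. Rosenthal's inequality then bounds its sixth moment, which gives condition 3.

For Theorem 5, let $\varrho_i(\theta)$ be the Pearson residual computed with $X_i'\theta$ clipped to $[-c\log n,c\log n]$. Parts 1 and 3 of Assumption 3 give conditions 1 and 3, and show that the clipping is inactive at $\hat\beta$. In both models, when $Y_i=0$ and the clipping is inactive, $\varrho_i(\theta)=-\exp(X_i'\theta/2)$. Part 2 of Assumption 3 and a change of variable give condition 2. ∎
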